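# On the Convergence of Primal-Dual Interior-Point Iterates without a Neighborhood of the Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia, Zhang and Ye proved that the iterates of the feasible primal-dual interior-point method for linear programming converge under assumptions that confine them to a fixed neighborhood of the central path. We prove convergence without such a neighborhood. If the step fractions are bounded away from one and the centering parameters tend to zero R-linearly, then the iterates converge R-linearly if and only if the duality gap does. With a fixed step fraction and a capped centering parameter proportional to the gap, they converge R-linearly to a solution from every strictly feasible starting point. For arbitrary step fractions, they converge whenever the Newton target is eventually at most $1/(4\sqrt n)$ times the smallest complementarity product. An example with step fractions tending to one shows that the neighborhood assumption cannot simply be deleted.

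**Keywords:** Linear programming, Primal-dual interior-point algorithms, Convergence of iterates, Degeneracy, Ratio test.

## 1 Introduction

We study the linear program

$$\min\ \mathbf c^Tx\quad\text{s.t.}\quad Ax=\mathbf b,\quad x\ge 0,\tag{1.1}$$

with $A\in\mathbf R^{m\times n}$ of rank $m<n$. Let $L$ be the null space of $A$. A pair $z=(x,y)$ is *feasible* if $Ax=\mathbf b$, $y-\mathbf c\in L^\perp$ and $z\ge0$, and *strictly feasible* if also $z>0$. The solution set $\mathcal S$ consists of the feasible pairs with $XY\mathbf 1=0$, where $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$ and $\mathbf 1$ is the vector of ones. We assume that a strictly feasible pair exists, and we make no nondegeneracy assumption.

**Algorithm 1 (Generic Primal-Dual Algorithm)**

Start from a strictly feasible $z^0$. For $k=0,1,2,\dots$:

1. Pick a centering parameter $\sigma^k\in[0,1)$. Put $g_k=(x^k)^Ty^k$ and $\mu^k=\sigma^kg_k/n$.
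2. Find $\Delta z^k=(\Delta x^k,\Delta y^k)\in L\times L^\perp$ with $Y^k\Delta x^k+X^k\Delta y^k=\mu^k\mathbf 1-X^kY^k\mathbf 1$.
3. Pick a step fraction $\tau^k\in(0,1)$. Put $\alpha^k=\min(1,\tau^k\hat\alpha^k)$, where $\hat\alpha^k=\max\{\alpha: z^k+\alpha\Delta z^k\ge0\}$.
4. Put $z^{k+1}=z^k+\alpha^k\Delta z^k$.

The duality gap satisfies

$$g_{k+1}=(1-\alpha^k+\alpha^k\sigma^k)g_k,\tag{1.2}$$

so it decreases to a limit $g_\infty\ge0$.

When $\mathcal S$ is not a single point, convergence of the gap leaves the convergence of $\{z^k\}$ undecided. Tapia, Zhang and Ye [12, Theorem 4.1] assumed that $g_k\to0$ and that

$$\min_i x_i^ky_i^k\ge\gamma g_k/n\quad\text{for all $k$ and a fixed }\gamma>0.\tag{1.3}$$

They proved convergence when, in addition, $\sigma^k\to0$ R-linearly and $\inf\tau^k>0$. When it is known only that $\sigma^k\to0$, their theorem allows a continuum of limit points.

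Later work weakened the demands on $\sigma^k$ and enlarged the class of problems. Gonzaga and Tapia [6] proved convergence of the Mizuno-Todd-Ye iterates. Bonnans and Gonzaga [2] developed a general theory for monotone linear complementarity problems, including conditions under which the limit is the analytic center. Bonnans and Potra [3] treated infeasible methods, and Potra [10] studied Q-superlinear convergence of the iterates. These analyses concern iterates kept near a central path.

Step 3, however, does not enforce (1.3), and much less is known without that condition. Kojima, Megiddo and Mizuno [9] gave special step-length rules that drive the gap to zero without using a neighborhood. Tseng and Luo [13] proved convergence of primal affine-scaling iterates by bounding each step by the decrease in the objective. Their idea carries over to Algorithm 1 when $\sigma^k=0$. It does not control the centering term, which can move the iterate a distance of order one even when $\sigma^k$ is tiny.

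Our main result, Theorem 4.1, does not assume (1.3). It shows that if $\sup\tau^k<1$ and $\sigma^k\to0$ R-linearly, then R-linear convergence of the gap is sufficient, as well as necessary, for R-linear convergence of the iterates. For a constant $\tau^k$ and the rule $\sigma^k=\min(\sigma,\rho g_k)$ used in [12], it gives convergence with no hypothesis on the iterates. A third part allows arbitrary $\tau^k$, provided $\mu^k$ is small relative to the smallest product $x_i^ky_i^k$. We know of no earlier theorem giving these conclusions for degenerate problems without a neighborhood assumption.

The proofs use three ideas from elsewhere: elementary vectors and their imbalance [11, 4], the separation of variables into layers by the ratios $y_i/x_i$ [14], and logarithmic limits, which were applied to the central path in [1]. Here the logarithmic limit is taken along a single run on a fixed problem.

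Section 2 fixes notation and recalls known facts. Section 3 shows that a variable that is exponentially larger than the remaining affine-scaling steps cannot deteriorate at an exponential rate. Section 4 contains the main theorem and the example, and Section 5 states what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm. Constants may depend on the problem and on the run, but never on $k$. When discussing one iteration we omit $k$ and mark the next iterate by $+$. Put

$$w_i=x_iy_i,\qquad \kappa=\mu/\min_iw_i .$$

Note that $\sigma\le\kappa$. The sequence $\{z^k\}$ is bounded, because orthogonality gives $(y^0)^Tx^k+(x^0)^Ty^k=g_k+g_0\le2g_0$.

Split $\Delta z=\Delta z_a+\Delta z_c$ into its affine-scaling and centering parts. Both lie in $L\times L^\perp$, and

$$Y\Delta x_a+X\Delta y_a=-w,\qquad Y\Delta x_c+X\Delta y_c=\mu\mathbf 1.\tag{2.1}$$

For $u=X^{-1}\Delta x_c$, orthogonality gives $\sum_i w_iu_i^2=\mu\mathbf 1^Tu$, so $\|u\|_2\le\sqrt n\,\kappa$. The dual part is treated in the same way. Hence

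$$\|X^{-1}\Delta x_c\|\le\sqrt n\,\kappa,\qquad\|Y^{-1}\Delta y_c\|\le\sqrt n\,\kappa.\tag{2.2}$$

Algorithm 1 is symmetric in $(x,L)$ and $(y,L^\perp)$, so every statement proved for $x$ has a counterpart for $y$.

A nonzero vector of a subspace is *elementary* if its support is minimal. Up to scaling, a subspace has finitely many elementary vectors. Let $\chi$ bound the absolute ratio of any two nonzero entries of an elementary vector of $L$ or $L^\perp$. We say that $h$ *conforms* to $v$ if $h_iv_i>0$ whenever $h_i\ne0$.

**Lemma 2.1 (Rockafellar [11])** *Every vector $v$ in a subspace of $\mathbf R^n$ is a sum of at most $n$ elementary vectors of that subspace, each conforming to $v$.*

Each term $h$ of such a sum satisfies $|h_i|\le|v_i|$ for all $i$. The next lemma is the primal-dual form of the estimate of Tseng and Luo [13].

**Lemma 2.2** *There is a constant $C_1>0$ such that $\|\Delta z_a\|\le C_1g$ at every strictly feasible pair.*

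**Proof:** Choose $C_1$ so that $\|h\|\le C_1|\mathbf c^Th|$ for every elementary $h\in L$ with $\mathbf c^Th\neq0$. If an elementary $h\in L$ conforms to $\Delta x_a$, then (2.1) gives

$$-\mathbf c^Th=-y^Th=h^TX^{-1}Y\Delta x_a>0.$$

Lemma 2.1 therefore yields $\|\Delta x_a\|\le-C_1y^T\Delta x_a$. Symmetrically, after enlarging $C_1$, we have $\|\Delta y_a\|\le-C_1x^T\Delta y_a$. The two right-hand sides add up to $C_1g$. □

## 3 Subexponential Deterioration

We first show that every coordinate of the centering direction is dominated, in the primal and the dual simultaneously, by a coordinate in which neither variable decreases.

**Lemma 3.1** *Let $(p,q)=(\Delta x_c,\Delta y_c)$. For every $i$ there is an index $r$ with*

$$0\le p_r\le\mu/y_r,\qquad 0\le q_r\le\mu/x_r,\qquad |p_i|\le n\chi\, p_r,\qquad|q_i|\le n\chi\, q_r.$$

**Proof:** Since $y_rp_r+x_rq_r=\mu\ge0$, the first two assertions hold whenever $p_rq_r\ge0$. If $p_iq_i\ge0$, take $r=i$.

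Otherwise, Lemma 2.1 provides elementary vectors $h\in L$ and $h'\in L^\perp$, conforming to $p$ and $q$, with $|h_i|\ge|p_i|/n$ and $|h_i'|\ge|q_i|/n$. Since $h^Th'=0$ and $h_ih_i'<0$, some $r$ has $h_rh_r'>0$. Then $p_rq_r>0$ and $p_r\ge|h_r|\ge|p_i|/(n\chi)$. The same bound holds for $q$. □

For the rest of this section we assume that

$$\tau^k\le1-\eta\quad\text{for all $k$ and some }\eta\in(0,1).\tag{3.1}$$

**Lemma 3.2** *Under (3.1), $z^+\ge\eta z$ and $w_i^+\ge\frac\eta2\alpha\mu$ for every $i$.*

**Proof:** The first inequality follows from Step 3. Thus $x_i^+/x_i$ and $y_i^+/y_i$ are both at least $\eta$. Their sum is $2-\alpha+\alpha\mu/w_i$, so one of them is at least $\alpha\mu/(2w_i)$. □

**Lemma 3.3** *Assume (3.1). If $\inf\tau^k>0$, $\{\sigma^k\}$ is nonincreasing, and $\inf\sigma^k/g_k>0$, then $\sup\kappa_k<\infty$ and $\inf\alpha^k>0$.*

**Proof:** The sequence $\{\mu^k\}$ is nonincreasing, and $g^2=O(\mu)$. The numbers $(\Delta x_a)_i/x_i$ and $(\Delta y_a)_i/y_i$ have sum $-1$. By Lemma 2.2, their product is at most $C_1^2g^2/w_i$ in absolute value. Hence

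$$\max\left(\frac{|(\Delta x_a)_i|}{x_i},\frac{|(\Delta y_a)_i|}{y_i}\right)\le1+\frac{C_1g}{\sqrt{w_i}}=1+O\big(\sqrt{\mu/w_i}\big).\tag{3.2}$$

Put $w(I)=\sum_{i\in I}w_i$, $\Gamma=(1+n/\eta)/\eta^2$ and

$$\Phi=\min_{I\ne\emptyset}\Gamma^{-|I|}w(I).$$

We claim that for a sufficiently small fixed $\epsilon>0$, the inequality $\Phi\le\epsilon\mu$ implies $\Phi^+\ge\Phi$. The constants in the proof of this claim do not depend on $\epsilon$.

Since $w^+\ge\eta^2w$, it suffices to show $w^+(I)\ge w(I)$ for each nonempty $I$ with $w(I)<\eta^{-2}\Gamma^{|I|}\Phi$. For such a set, the definition of $\Phi$ gives

$$w(I)=O(\epsilon\mu),\qquad w(I)=O(\min_iw_i),$$

and, for $i\notin I$,

$$w_i\ge\Gamma^{|I|+1}\Phi-w(I)\ge\frac n\eta\, w(I).$$

If $\alpha\mu\ge2w(I)/\eta$, Lemma 3.2 gives $w^+(I)\ge w(I)$. So suppose $\alpha\mu<2w(I)/\eta$. Then $\alpha=O(\epsilon)$ and $\alpha\kappa=O(1)$. We have

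$$w^+(I)-w(I)=|I|\alpha\mu-\alpha w(I)+\alpha^2\sum_{i\in I}\Delta x_i\Delta y_i.$$

Expand the last sum according to (2.1). Orthogonality and the inequality $(\Delta x_c)_i(\Delta y_c)_i\le\mu^2/(4w_i)$ give

$$\alpha^2\sum_{i\in I}(\Delta x_c)_i(\Delta y_c)_i\ge-\sum_{i\notin I}\frac{(\alpha\mu)^2}{4w_i}\ge-\frac{\alpha\mu}2 .$$

The purely affine terms contribute $O(\alpha^2g^2)=O(\epsilon)\alpha\mu$. By (2.2) and (3.2), the mixed terms for $i\in I$ contribute

$$O\big(\alpha^2\kappa\,(w_i+\sqrt{\mu w_i})\big)=O(\sqrt\epsilon)\,\alpha\mu.$$

Thus $w^+(I)-w(I)\ge(\frac12-O(\sqrt\epsilon))\alpha\mu\ge0$, which proves the claim.

In every iteration $\Phi^+\ge\eta^2\Phi$ and $\mu^+\le\mu$. By induction, $\Phi_k/\mu^k\ge\min(\Phi_0/\mu^0,\eta^2\epsilon)$, so $\kappa_k$ is bounded. Now (2.2) and (3.2) bound all the ratios $|\Delta z_i^k|/z_i^k$. Hence $\inf\hat\alpha^k>0$, and so $\inf\alpha^k>0$. □

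The remaining results of this section assume (3.1) and $\sum_k\alpha^k\sigma^k<\infty$. They do not use the other hypotheses of Lemma 3.3.

Since $g_{k+1}\ge\eta^2g_k$, equation (1.2) gives $1-\alpha^k\ge\eta^2/2$ for large $k$. Discard finitely many iterations so that this holds for all $k$, and put $\Pi_k=\prod_{l<k}(1-\alpha^l)$. By (1.2) and summability, $g_k/\Pi_k$ is bounded. Define

$$s^k=\frac{y^k}{\Pi_k},\qquad d_i^k=\frac{s_i^k}{x_i^k},\qquad t_k=\frac{\alpha^k\mu^k}{\Pi_k},\qquad\lambda_k=\frac1{1-\alpha^k}\in[1,2/\eta^2],$$

$$p^k=\alpha^k\Delta x_c^k\in L,\qquad q^k=\frac{\alpha^k\Delta y_c^k}{\Pi_k}\in L^\perp,\qquad f^k=\alpha^k\Delta x_a^k.$$

By (2.1), the iteration becomes

$$x_i^+=x_i+p_i+f_i,\qquad s_i^+=s_i+\lambda(q_i-d_if_i),\qquad s_ip_i+x_iq_i=t.\tag{3.3}$$

Lemma 3.2 gives

$$x^+\ge\eta x,\qquad s^+\ge\eta s,\qquad t\le\tfrac2\eta\, x_i^+s_i^+\quad\text{for all }i.\tag{3.4}$$

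Lemma 3.1 holds for these $p,q$, with $(s,t)$ in place of $(y,\mu)$.

The next lemma concerns a sequence of *windows* of consecutive iterations, whose even lengths $M$ tend to infinity. Within each window we renumber the iterates as $k=0,\dots,M$. All estimates are uniform over the window. A quantity is

- *negligible* if it is $O(e^{-\omega M})$ for every fixed $\omega$;
- *huge* if it is positive and its reciprocal is negligible;
- *moderate* if it is $O(e^{\omega M})$ for some fixed $\omega$.

A negligible quantity times a moderate one is negligible. We write $u\approx v$ if $u-v$ is negligible. The symbol $\delta$ denotes a nonnegative negligible quantity that may change from line to line.

**Lemma 3.4** *Assume (3.1) and $\sum\alpha^k\sigma^k<\infty$. Fix $j$, and suppose that a sequence of windows has the following properties.*

(a) *There are constants $a_i,b_i$ with $x_i^k=x_i^0e^{a_ik+o(M)}$ and $s_i^k=s_i^0e^{b_ik+o(M)}$ for all $i$.*

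(b) *Each of the ratios $x_i^k/x_j^k$, $s_i^k/s_j^k$, $d_i^k/d_j^k$ is negligible, or huge, or equal to $e^{o(M)}$.*

(c) *$\|f^k\|/x_j^k$ is negligible.*

*Then $a_j\ge0$ and $b_j\ge0$.*

**Proof:** Write $a=a_j$ and $b=b_j$. In each window divide $x,p,f$ by $x_j^0$, divide $s,q$ by $s_j^0$, and rescale $t$ and $d$ accordingly. This preserves (3.3), (3.4), Lemma 3.1 and membership in $L$ and $L^\perp$.

Now $f\approx0$. Each $x_i^k$ is negligible, huge or $e^{ak+o(M)}$. The same holds for $s_i^k$ with exponent $b$, and for $d_i^k$ with exponent $b-a$. Let

$$K=\{i:\ x_i^k=e^{ak+o(M)},\ s_i^k=e^{bk+o(M)}\}.$$

This set contains $j$.

*Step 1: bounds on the steps.* By (3.4) and (a), $t_k\le e^{o(M)}x_r^ks_r^k$ for every $r$ and every $k<M$. In particular, $t_k\le e^{(a+b)k+o(M)}$ is moderate. It follows that $t_k/s_r^k$ is negligible if $x_r$ is negligible or $s_r$ is huge. Likewise, $t_k/x_r^k$ is negligible if $s_r$ is negligible or $x_r$ is huge. One of these cases applies to each $r\notin K$.

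Lemma 3.1 therefore shows that, for each $i$ and each $k<M$, at least one of the following three alternatives holds:

$$|p_i^k|\le\delta;\qquad|q_i^k|\le\delta;\qquad|p_i^k|\le t_ke^{-bk+o(M)}\ \text{ and }\ |q_i^k|\le t_ke^{-ak+o(M)}.\tag{3.5}$$

For $i\in K$, combine (3.5) with $s_ip_i+x_iq_i=t$. In all three cases we obtain

$$|p_i^k|\le t_ke^{-bk+o(M)}+\delta,\qquad|q_i^k|\le t_ke^{-ak+o(M)}+\delta\qquad(i\in K).\tag{3.6}$$

*Step 2: the indices outside $K$.* Let $i\notin K$. If $x_i$ is negligible, then $p_i=x_i^+-x_i-f_i\approx0$. Otherwise $1/x_i$ is moderate, and there are three cases.

- *$d_i$ is huge.* Then $s_i$ is huge, so $p_i+q_i/d_i=t/s_i\approx0$. By (3.5), $p_i\approx0$.
- *$d_i$ is negligible.* If $s_i$ is negligible, then $q_i=(s_i^+-s_i)/\lambda+d_if_i\approx0$. If not, then $x_i$ is huge, so $q_i+d_ip_i=t/x_i\approx0$. By (3.5), again $q_i\approx0$.
- *$d_i^k=e^{(b-a)k+o(M)}$.* Let $P$ be the set of these indices. Since $i\notin K$, both $x_i$ and $s_i$ are huge. Hence $q_i\approx-d_ip_i$, and (3.5) gives $|p_i^k|\le e^{ak+o(M)}$. Thus $x_i$ and $s_i$ change by moderate amounts, and $d_i^k/d_i^0\approx1$ throughout the window. This forces $a=b$.

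The complement of $K$ is therefore partitioned into sets $Z_1,Z_2,P$, where $p_i\approx0$ on $Z_1$, $q_i\approx0$ on $Z_2$, and

$$q_i^k\approx-d_i^0p_i^k,\qquad|p_i^k|\le e^{ak+o(M)},\qquad d_i^0=e^{o(M)}\qquad(i\in P).\tag{3.7}$$

If $P\ne\emptyset$, then $a=b$.

*Step 3: orthogonality on $K$.* Write

$$u\cdot v=\sum_{i\in K}u_iv_i,\qquad\langle u,v\rangle=\sum_{i\in P}d_i^0u_iv_i.$$

The restriction map $L\to\mathbf R^{Z_1}$ has a fixed linear right inverse on its range. Hence $p^k$ differs negligibly from a vector of $L$ that vanishes on $Z_1$. Similarly, $q^l$ differs negligibly from a vector of $L^\perp$ that vanishes on $Z_2$. These two vectors are orthogonal, and their entries on $K\cup P$ are moderate. By (3.7),

$$p^k\cdot q^l\approx\langle p^k,p^l\rangle\qquad(0\le k,l<M).\tag{3.8}$$

On $K$ we also have $x^{k+1}-x^k\approx p^k$ and $s^{k+1}-s^k\approx\lambda_kq^k$, and (3.3) gives

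$$s^k\cdot p^k+x^k\cdot q^k=|K|\,t_k.\tag{3.9}$$

Finally, for $k<M/2$, (3.6) implies

$$|x^M\cdot q^k|\le o(1)t_k+\delta\ \text{ if }a<0,\qquad|s^M\cdot p^k|\le o(1)t_k+\delta\ \text{ if }b<0.\tag{3.10}$$

*Step 4: the case $P=\emptyset$.* By (3.8), the quantities $s^l\cdot p^k$ and $x^l\cdot q^k$ are independent of $l$ up to negligible errors. Suppose $a<0$. For $k<M/2$, (3.9) and (3.10) give

$$s^0\cdot p^k\approx|K|t_k-x^M\cdot q^k\ge-\delta.$$

Summing yields $s^0\cdot x^{M/2}\ge s^0\cdot x^0-\delta$. The left side is $e^{aM/2+o(M)}$ and the right side is $e^{o(M)}$, a contradiction.

If $b<0$, we obtain $x^0\cdot q^k\ge-\delta$ in the same way. Multiplying by $\lambda_k$ and summing gives $x^0\cdot s^{M/2}\ge x^0\cdot s^0-\delta$, which is again impossible.

*Step 5: the case $P\ne\emptyset$.* Suppose $a=b<0$, and put

$$\zeta^k=-\sum_{l=k}^{M-1}(1+\lambda_l)p^l.$$

For $k<M/2$, the symmetry of $\langle\cdot,\cdot\rangle$ and (3.8)–(3.10) give

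$$\langle\zeta^k,p^k\rangle\approx(x^k-x^M)\cdot q^k+(s^k-s^M)\cdot p^k\ge\tfrac12t_k-\delta.$$

Since $\zeta^{k+1}=\zeta^k+(1+\lambda_k)p^k$, it follows that

$$\langle\zeta^{k+1},\zeta^{k+1}\rangle\ge\langle\zeta^k,\zeta^k\rangle+t_k-\delta.$$

Summing and using (3.7), we find

$$\sum_{k<M/2}t_k\le\langle\zeta^{M/2},\zeta^{M/2}\rangle+\delta\le e^{aM+o(M)}.$$

By (3.6), $|x_j^{M/2}-x_j^0|\le e^{aM/2+o(M)}\to0$. But $x_j^0=1$ and $x_j^{M/2}\to0$. This contradiction completes the proof. □

We now return to the original numbering of the iterates and remove the regularity conditions (a) and (b). The following theorem takes the place of the bounded deterioration inequality of [12].

**Theorem 3.1** *Assume (3.1) and $\sum\alpha^k\sigma^k<\infty$, and put $\varepsilon_N=\sup_{k\ge N}\alpha^kg_k$. Fix $j$ and $c>0$. As $N\to\infty$ through integers satisfying $x_j^N\ge e^{cN}\varepsilon_N$,*

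$$\min_{N\le k\le2N}\ \min\left(\frac{x_j^k}{x_j^N},\frac{s_j^k}{s_j^N}\right)\ge e^{-o(N)}.$$

**Proof:** Suppose instead that the minimum is at most $e^{-c'N}$ along a sequence of such $N$, with $c'>0$. For $u\in[1,2]$ put

$$\xi_i^N(u)=\frac1N\log x_i^{\lfloor uN\rfloor},\qquad\psi_i^N(u)=\frac1N\log s_i^{\lfloor uN\rfloor}.$$

These functions are uniformly bounded, by (3.4), the boundedness of $\{z^k\}$ and the bound $\Pi_k\ge(\eta^2/2)^k$. Let $H=\log(1/\eta)$. By (3.4), they become nondecreasing when $H\lfloor uN\rfloor/N$ is added. By Helly's selection theorem, along a subsequence they converge pointwise to functions $\xi_i,\psi_i$ such that $\xi_i+Hu$ and $\psi_i+Hu$ are nondecreasing.

Call $u\in(1,2)$ *regular* if all $\xi_i,\psi_i$ are differentiable at $u$, and if each of the functions

$$\xi_i-\xi_j,\qquad\psi_i-\psi_j,\qquad(\psi_i-\xi_i)-(\psi_j-\xi_j)\tag{3.11}$$

that vanishes at $u$ also has derivative zero there. Monotone functions are differentiable almost everywhere. A zero with nonzero derivative is isolated, so there are only countably many such zeros. Hence almost every $u$ is regular.

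Let $u$ be regular with $\xi_j(u)>\xi_j(1)-c$. For each large integer $\nu$, choose $N\ge\nu^2$ in the subsequence so that all $\xi_i^N,\psi_i^N$ are within $\nu^{-2}$ of their limits at the point $1$ and at the points $u+l\nu^{-2}$, $0\le l\le\nu$. Take the window that starts at $\lfloor uN\rfloor$ and has length $M=2\lfloor N/(2\nu)\rfloor$. Then $M\to\infty$ and $N/M\to\infty$.

By (3.4), a value of $\log x_i$ in the window is at least its value at the preceding grid point minus $H(N\nu^{-2}+1)$. It is at most its value at the following grid point plus the same amount. This amount is $o(M)$. Differentiability at $u$ therefore gives

$$\log x_i^{\lfloor uN\rfloor+k}=N\xi_i(u)+k\,\xi_i'(u)+o(M)\qquad(0\le k\le M),$$

and the same formula holds for $s_i$ and $\psi_i$. This is condition (a) of Lemma 3.4.

If a function in (3.11) is nonzero at $u$, the corresponding ratio is negligible or huge, because $N/M\to\infty$. If it is zero, the ratio is $e^{o(M)}$ by regularity. This is (b). By Lemma 2.2, throughout the window

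$$\|f^k\|\le C_1\varepsilon_N\le e^{N(\xi_j(1)-c)+o(M)},$$

which gives (c). We conclude that $\xi_j'(u)\ge0$ and $\psi_j'(u)\ge0$.

If $\varphi+Hu$ is nondecreasing, then $\varphi(v)-\varphi(u)\ge\int_u^v\varphi'$ for $u<v$. Suppose $\xi_j(u_0)\ge\xi_j(1)$. Then $\xi_j>\xi_j(1)-c$ on $[u_0,u_0+c/(2H)]\cap[1,2]$, so $\xi_j$ and $\psi_j$ are nondecreasing on that interval. Starting at $u_0=1$ and repeating this finitely often shows that both functions are nondecreasing on $[1,2]$.

Finally, take a fixed finite grid in $[1,2]$ that contains both endpoints and has mesh at most $c'/(2H)$. Pointwise convergence on this grid and (3.4) show that the minimum in the theorem is at least $e^{-c'N/2-o(N)}$. This contradicts our assumption. □

**Theorem 3.2** *Assume (3.1), $\sum\alpha^k\sigma^k<\infty$, and $\alpha^kg_k=O(e^{-\beta k})$ for some $\beta>0$. Then each index $j$ satisfies one of the following:*

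(I) *$x_j^k\ge e^{-o(k)}$ and $s_j^k\ge e^{-o(k)}$;*

(II) *$x_j^k\le e^{-\beta k+o(k)}$.*

*Moreover, (I) holds if $x_j^k\ge e^{ck}g_k$ for some $c>0$ and all large $k$.*

**Proof:** If (II) fails, there is $\beta'\in(0,\beta)$ for which $\mathcal N=\{N:x_j^N\ge e^{-\beta'N}\}$ is infinite. Theorem 3.1 applies to its large members with $c=(\beta-\beta')/2$.

Fix $\epsilon\in(0,\beta')$. For every sufficiently large $N\in\mathcal N$,

$$x_j^k\ge e^{-\epsilon N}x_j^N,\qquad s_j^k\ge e^{-\epsilon N}s_j^N\qquad(N\le k\le2N).\tag{3.12}$$

In particular, $2N\in\mathcal N$. Applying (3.12) to $N,2N,4N,\dots$ gives $x_j^k\ge e^{-2\epsilon k}x_j^N$ and $s_j^k\ge e^{-2\epsilon k}s_j^N$ for all $k\ge N$. Since $\epsilon$ is arbitrary, (I) follows.

Under the hypothesis of the last assertion, (3.12) holds for all large $N$, because $\varepsilon_N\le g_N$. The same doubling argument applies. □

## 4 Convergence Results

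We refer to the following assumptions. The first six are those of [12], with the same labels. Assumption A2 is listed only for comparison.

**A1** $g_k\to0$.

**A2** The neighborhood condition (1.3) holds.

**A3** $\sigma^k\to0$.

**A4** $\sigma^k\to0$ at least R-linearly.

**A5** $\sigma^k=O(g_k)$.

**A6** $\inf_k\tau^k>0$.

**A7** $\sup_k\tau^k<1$.

**A8** $\mu^k\le\min_ix_i^ky_i^k/(4\sqrt n)$ for all large $k$.

Put $R_\sigma=\limsup(\sigma^k)^{1/k}$ and $R_g=\limsup(g_k-g_\infty)^{1/k}$. Thus A4 says that $R_\sigma<1$.

**Theorem 4.1** *Let $\{z^k\}$ be generated by Algorithm 1.*

(i) *Under A4 and A7, $\{z^k\}$ converges at least R-linearly if and only if $\{g_k\}$ does. In that case the limit $z^*$ satisfies*

$$R_g\le\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}\le\max(R_g,R_\sigma).$$

(ii) *Assume A6 and A7, and let $\sigma^k=\min(\bar\sigma,\rho g_k^\theta)$ with $\bar\sigma\in(0,1)$, $\rho>0$ and $\theta\in(0,1]$. Then $g_k\to0$ Q-linearly, and $\{z^k\}$ converges R-linearly to some $z^*\in\mathcal S$. If $\theta<1$, then $z^*$ is strictly complementary.*

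(iii) *Under A8 alone, $\{z^k\}$ converges to some $z^*$. If also $\kappa_k=O(g_k)$, then $\|z^k-z^*\|$ lies between two positive constant multiples of $g_k-g_\infty$.*

*In (i) and (iii), the limit belongs to $\mathcal S$ exactly when A1 holds.*

**Proof:** The last sentence is immediate. Also, whenever $z^k\to z^*$, boundedness gives

$$g_k-g_\infty=O(\|z^k-z^*\|).\tag{4.1}$$

(i) Necessity and the lower bound follow from (4.1). Conversely, suppose $R_g<1$, and choose $\beta>0$ with $\max(R_g,R_\sigma)<e^{-\beta}$. In the notation of (3.3),

$$\alpha^kg_k=g_k-g_{k+1}+\alpha^k\sigma^kg_k=O(e^{-\beta k}),\qquad t_k=\frac{\alpha^k\sigma^kg_k}{n\Pi_k}=O(e^{-\beta k}).$$

Thus Theorem 3.2 applies, and $\|f^k\|=O(e^{-\beta k})$ by Lemma 2.2.

By Lemma 3.1, for each $k$ there is an index $r$ with $\|p^k\|\le n\chi p_r^k$ and $0\le p_r^k\le t_k/s_r^k$. If $r$ is of type (I), this gives $p_r^k\le e^{-\beta k+o(k)}$. If $r$ is of type (II), the same bound follows from $p_r^k=x_r^{k+1}-x_r^k-f_r^k$. Hence

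$$\|x^{k+1}-x^k\|\le e^{-\beta k+o(k)}.$$

By symmetry, the same estimate holds for $y$. So $\{z^k\}$ converges, and $\|z^k-z^*\|\le e^{-\beta k+o(k)}$. Letting $e^{-\beta}$ decrease to $\max(R_g,R_\sigma)$ gives the upper bound.

(ii) Since $g_k$ decreases and $\theta\le1$, the hypotheses of Lemma 3.3 hold. Thus $\inf\alpha^k>0$, and (1.2) shows that $g_k\to0$ Q-linearly. Assumption A4 follows, and (i) gives R-linear convergence to some $z^*\in\mathcal S$.

Now let $\theta<1$. By the Goldman-Tucker theorem [5], there is $(\bar x,\bar y)\in\mathcal S$ with $\bar x+\bar y>0$. Orthogonality gives $\bar x^Ty^k+\bar y^Tx^k=g_k$. If $\bar x_j>0$, then $y_j^k=O(g_k)$. Since $\kappa_k$ is bounded,

$$x_j^k\ge\frac{\mu^k}{\kappa_ky_j^k}\ge c_0\,g_k^\theta$$

for some $c_0>0$. Hence $x_j^k/g_k$ grows at least exponentially, and Theorem 3.2 gives $x_j^k\ge e^{-o(k)}$. Since $x_j^k$ converges R-linearly, its limit must be positive. Symmetrically, $\bar y_j>0$ implies $y_j^*>0$. Thus $x^*+y^*>0$.

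(iii) Discard finitely many iterations, so that A8 holds for all $k$. Then $\sigma\le\kappa\le1/4$, so

$$g^+\le(1-\tfrac34\alpha)g,\qquad\sum_k\alpha^kg_k<\infty.\tag{4.2}$$

By (2.2), $|(\Delta x_c)_j|\le x_j/4$ for all $j$.

Let $J$ be the set of indices $j$ such that $x_j^k\ge4C_1g_k$ for some $k$. At such an iteration Lemma 2.2 gives $x_j^+\ge(1-\alpha/2)x_j$, and hence

$$g^+/x_j^+\le(1-\alpha/4)\,g/x_j.$$

The inequality $x_j\ge4C_1g$ therefore persists, and telescoping gives

$$\sum_k\alpha^kg_k/x_j^k<\infty\qquad(j\in J).\tag{4.3}$$

After discarding further iterations, we may assume that $x_j^k\ge 4C_1g_k$ for all $k$ and all $j\in J$. For $j\notin J$ we always have $|(\Delta x_c)_j|\le C_1g$.

Decompose $\Delta x_c$ by Lemma 2.1, and let $v$ be the sum of the terms supported in $J$. Every other term has norm at most $\chi C_1g$. Thus

$$x^+=x+\alpha v+O(\alpha g).\tag{4.4}$$

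By (4.2), the coordinates outside $J$ converge. We may therefore assume $J\neq\emptyset$.

If $\mu=0$, then $\Delta x_c=0$ and $v$ has no terms. Otherwise each term $h$ of $v$ satisfies

$$\mu\sum_{j\in J}h_j/x_j=h^TX^{-1}Y\Delta x_c>0.\tag{4.5}$$

Put $D=\sum_{j\in J}v_j/x_j\ge0$. Summing (4.5) gives $\mu D\ge\sum_{j\in J} w_j(v_j/x_j)^2$, so $\sum_{j\in J}(v_j/x_j)^2\le D/4$.

Let $\phi(x)=\sum_{j\in J}\log x_j$. For $j\in J$, both $x_j^+/x_j$ and $1+\alpha v_j/x_j$ are at least $1/2$. Using (4.3), (4.4) and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/4$, we obtain

$$\phi(x^{k+1})-\phi(x^k)\ge\tfrac34\alpha^kD_k-\epsilon_k,\qquad\epsilon_k\ge0,\quad\sum_k\epsilon_k<\infty.\tag{4.6}$$

The iterates are bounded, so $\phi(x^k)$ is bounded above and $\sum\alpha^kD_k<\infty$. By (4.6), $\phi(x^k)$ is also bounded below. Hence the coordinates in $J$ stay away from zero.

Let $\tilde x$ be a limit point of $\{x^k\}$, and define

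$$\Psi(x)=\sum_{j\in J}\left(\frac{x_j}{\tilde x_j}-1-\log\frac{x_j}{\tilde x_j}\right)\ge0.$$

There is $\epsilon>0$ such that, whenever $\Psi(x)<\epsilon$, every term $h$ of $v$ satisfies

$$\sum_{j\in J}h_j/\tilde x_j\le2\sum_{j\in J}h_j/x_j.$$

If the left side is nonpositive, this follows from (4.5). If it is positive, it follows by continuity, because there are finitely many elementary vectors up to positive scaling.

Together with (4.4) and (4.6), this shows that

$$\Psi(x^{k+1})\le\Psi(x^k)+2\alpha^kD_k+\epsilon_k+O(\alpha^kg_k)\qquad\text{whenever }\Psi(x^k)<\epsilon.$$

The added terms are summable, and $\liminf\Psi(x^k)=0$. Given $\epsilon'\in(0,\epsilon)$, choose $k$ so that $\Psi(x^k)$ plus the remaining sum of these terms is less than $\epsilon'$. By induction, $\Psi$ stays below $\epsilon'$ from then on. Hence $\Psi(x^k)\to0$, and $\{x^k\}$ converges. By symmetry, so does $\{y^k\}$.

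Finally, Lemma 2.2 and (2.2) give $\|\Delta z\|=O(g+\kappa)$. If $\kappa_k=O(g_k)$, then (4.2) yields $\|z^{k+1}-z^k\|=O(g_k-g_{k+1})$. Summing this estimate and using (4.1) completes the proof. □

Assumptions A2 and A3 imply $\kappa_k\le\sigma^k/\gamma\to0$, and hence A8. Güler and Ye [7] showed that under A1 and A2 every limit point is a strictly complementary solution. Part (iii) therefore recovers the convergence statements of [12, Theorem 4.1] and excludes the continuum allowed there. Under A1, A2 and A5, it also gives a two-sided form of their rate statement.

Inside a neighborhood, convergence without summable centering parameters is the theme of [2, 3]. Those papers and [6] also contain the idea that centering drives the large variables toward a maximizer of the logarithmic barrier. The contribution of (iii) is that $\min_iw_i^k/g_k$ may tend to zero, and that the limit is not required to be strictly complementary or optimal. Parts (i) and (ii) place no condition on the individual products $x_i^ky_i^k$.

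We now show that A7 cannot be dropped from (i) or (ii), and that A8 cannot be weakened to boundedness of $\kappa_k$.

**Proposition 4.1** *There are a linear program with $n=5$ and a run of Algorithm 1 with $\sigma^k=g_k$ and $\tau^k\to1$ such that $g_k\to0$ Q-quadratically, $\kappa_k\le5$, and $\{z^k\}$ has exactly four limit points. In particular, A1 and A3–A6 together do not imply convergence.*

**Proof:** Take $\mathbf c=0$ and the constraints

$$x_1+x_2+x_5=1,\qquad x_3+x_4+x_5=1.$$

Then $y=(\pi_1,\pi_1,\pi_2,\pi_2,\pi_1+\pi_2)$ and $g=\pi_1+\pi_2$. Put $h=1-x_5$, $u_1=x_1-x_2$ and $u_2=x_3-x_4$. We have $x>0$ exactly when $|u_1|,|u_2|<h<1$.

With $\hat\pi=\pi+\Delta\pi$, the Newton equations become

$$\pi_i\Delta h+h\hat\pi_i=2\mu,\qquad\pi_i\Delta u_i+u_i\hat\pi_i=0\quad(i=1,2),\qquad-g\Delta h+(1-h)(\hat\pi_1+\hat\pi_2)=\mu.$$

Solving them gives

$$\Delta h=\sigma\left(\tfrac45-h\right),\qquad\hat\pi_i=\frac\mu h\left(2-(4-5h)\frac{\pi_i}g\right),\qquad u_i^+=\left(1-\alpha\frac{\hat\pi_i}{\pi_i}\right)u_i.\tag{4.7}$$

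Start with $g_0=10^{-3}$, $h=1/5$, $u_1=u_2=1/10$ and $\pi_1=10^{-6}$. Let $(i,i')=(1,2)$ for even $k$ and $(i,i')=(2,1)$ for odd $k$. We maintain

$$\pi_i=\frac\mu h,\qquad g_k\le10^{-3-2k},\qquad\frac15\le h\le\frac15+\sum_{l<k}\sigma^l.\tag{4.8}$$

These relations hold at $k=0$. They imply $\pi_i/g\le\sigma\le10^{-3}$ and $2.99\le4-5h\le3$. By (4.7),

$$2-3\sigma\le\hat\pi_i/\pi_i\le2,\qquad-\sigma g\le\hat\pi_{i'}<0.$$

Thus $\pi_i^+$ is positive for all $\alpha\in[0,1]$, while $\pi_{i'}^+$ vanishes at some $\alpha_0<1$.

The quantity $\pi_{i'}^+/g^+-g^+/(5h^+)$ is continuous in $\alpha$. It is positive at $0$ and negative at $\alpha_0$. Choose $\alpha\in(0,\alpha_0)$ at which it vanishes. Then $\pi_{i'}^+=\mu^+/h^+$.

Since $\pi_{i'}\ge3g/4$ and $\pi_{i'}^+\le g^+/4$, we have

$$\tfrac34(1-\alpha)-\sigma\le\tfrac14(1-\alpha+\sigma).$$

Hence $1-\alpha\le3\sigma$ and $g^+\le4g^2$. Also $h\le h^+\le h+\sigma$, so (4.8) is restored. Moreover, (4.7) gives

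$$-1\le u_i^+/u_i\le-1+9\sigma,\qquad1\le u_{i'}^+/u_{i'}\le1+2\sigma.$$

Because $\sum\sigma^k<0.0011$, both $|u_1|$ and $|u_2|$ stay in $[0.099,0.101]$ and converge. In particular, $z^+>0$, so $\alpha<\hat\alpha\le\alpha_0<1$. Our step is therefore the one produced by Algorithm 1 with $\tau=\alpha/\hat\alpha\in(1-3\sigma,1)$.

The sequence $\{h^k\}$ converges and $y^k\to0$, while the signs of $(u_1,u_2)$ cycle through all four patterns. This gives exactly four limit points. Finally, the two products $w_l$ that involve only $\pi_i$ are at least $\mu(h-|u_i|)/(2h)\ge\mu/5$. The other three exceed $0.04g>\mu$. Hence $\kappa\le5$. □

## 5 Concluding Remarks

In [12], the neighborhood condition is used to make the gap decrease linearly and to bound the centering step. Theorem 4.1(i) shows that, once the gap and the centering parameters converge R-linearly, the second use can be replaced by keeping the step fraction away from one. For the rules in Theorem 4.1(ii), the first use is unnecessary too. The plain ratio test with any fixed fraction, such as $0.99$, then produces a convergent sequence on every strictly feasible linear program. Proposition 4.1 shows that the same centering rule can fail when the fractions tend to one, even though the gap converges quadratically.

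Two questions remain. We have not determined whether A4 and A7 imply convergence when the gap converges more slowly than R-linearly and A8 fails. We also do not know whether the limit in Theorem 4.1(ii) must be strictly complementary when $\theta=1$. Finally, the constant in A8 has not been optimized.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] J. F. Bonnans and C. C. Gonzaga. Convergence of interior point algorithms for the monotone linear complementarity problem. *Math. Oper. Res.*, 21:1–25, 1996.

[3] J. F. Bonnans and F. A. Potra. On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems. *Math. Oper. Res.*, 22:378–407, 1997.

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. In *Proc. 52nd ACM Symposium on Theory of Computing*, 2020.

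[5] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

[6] C. C. Gonzaga and R. A. Tapia. On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set. *SIAM J. Optim.*, 7:47–65, 1997.

[7] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Math. Programming*, 60:215–228, 1993.

[8] M. Kojima, S. Mizuno and A. Yoshise. A primal-dual interior point algorithm for linear programming. In N. Megiddo, editor, *Progress in Mathematical Programming*, pages 29–47. Springer, 1989. (The origin of Algorithm 1.)

[9] M. Kojima, N. Megiddo and S. Mizuno. Theoretical convergence of large-step primal-dual interior point algorithms for linear programming. *Math. Programming*, 59:1–21, 1993.

[10] F. A. Potra. Q-superlinear convergence of the iterates in primal-dual interior-point methods. *Math. Programming*, 91:99–115, 2001.

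[11] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.

[12] R. A. Tapia, Y. Zhang and Y. Ye. On the convergence of the iteration sequence in primal-dual interior-point methods. Report CRPC-TR91171, Rice University, 1991. Journal version: *Math. Programming*, 68:141–154, 1995. Theorem and assumption numbers refer to the report.

[13] P. Tseng and Z.-Q. Luo. On the convergence of the affine-scaling algorithm. *Math. Programming*, 56:301–319, 1992.

[14] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, 74:79–120, 1996.
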